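# On the palindromic Kronecker forms assignable by weights whose Popov function is semidefinite on an arc

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a difference equation and ask which canonical forms the palindromic pencil of linear-quadratic control takes as the weights vary. We answer this for real and complex weights whose Popov function is positive semidefinite on some arc of the unit circle. The pencil may be singular and may have arbitrary Jordan blocks. For controllable explicit equations the answer is a system of inequalities between the canonical form and the controllability indices. They differ from Rosenbrock's inequalities by a term that depends on the order of the sign characteristics around the circle. For R- and I-controllable implicit equations we reduce the problem to the explicit case by determining the effect of the algebraic constraints.

## 1. Introduction

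Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and consider the implicit difference equation
$$Ex_{j+1}=Ax_j+Bu_j,\qquad E,A\in\mathbb K^{n\times n},\quad B\in\mathbb K^{n\times m},$$
with regular $zE-A$. A quadratic cost is specified by a Hermitian weight $\Pi=\left[\begin{smallmatrix}Q&S\\S^*&R\end{smallmatrix}\right]$ over $\mathbb K$. With $G(z)=[\,zE-A\ \ {-B}\,]$, the associated palindromic pencil and Popov function are
$$\mathcal P_\Pi(z)=\begin{bmatrix}0&G(z)\\-zG^\sim(z)&(z-1)\Pi\end{bmatrix},\qquad 
\Phi(z)=\begin{bmatrix}(zE-A)^{-1}B\\I_m\end{bmatrix}^{\sim}\Pi\begin{bmatrix}(zE-A)^{-1}B\\I_m\end{bmatrix}.$$
Bankmann and Voigt [1, Section 5] read the semidefiniteness of $\Phi$ off the palindromic Kronecker canonical form (PKCF) of $\mathcal P_\Pi$ by following the inertia of its blocks around the unit circle. We ask which PKCFs can occur for a given system. A palindromic pencil is called *assignable* if it is congruent over $\mathbb C$ to $\mathcal P_\Pi$ for some weight over $\mathbb K$.

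Such questions are well understood when no symmetry is involved. Rosenbrock [13, Chapter 5] characterized the invariant factors attainable by state feedback. The assignment of zeros and Kronecker invariants by appending rows to a pencil is treated in [2, 6, 11], and matrix polynomials with prescribed eigenstructure in [5]. If $\Phi\succeq0$ on the whole circle, spectral factorization essentially turns our question into such a row completion problem. Sign characteristics play no role in these results.

For Hermitian matrix polynomials, a signature constraint on the sign characteristics is proved in [12]. Borodzik and Friedl [3] determine the least size of a Hermitian Laurent polynomial matrix presenting the real Blanchfield form of a knot from its signatures and nullities. Neither work involves the unequal degree bounds that a control system imposes.

We assume that $\Phi\succeq0$ on *some* arc. This includes all problems with a solvable Kalman–Yakubovich–Popov inequality. It also includes the usual hypothesis of Riccati theory that $\Phi$ is positive definite at one point of the circle [10]. Elsewhere the inertia of $\Phi$ is unrestricted. For $E=I_n$ and regular pencils, our criterion consists of elementary admissibility conditions and the inequalities
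$$\Delta_j+\tau_j\le 2(\kappa_1+\dots+\kappa_j),\qquad j=1,\dots,m-1.$$
Here $\kappa_1\le\dots\le\kappa_m$ are the controllability indices, and $\Delta_j$ is the degree of a determinantal divisor, as in Rosenbrock's theorem. The term $\tau_j$ counts the sign changes that every $j$-dimensional compression of the Popov function is forced to make. We know of no earlier characterization that treats Jordan blocks, signs and minimal indices together for given controllability indices.

Section 2 translates the PKCF into local data of a Laurent polynomial matrix. Section 3 introduces $\tau_j$ and computes it by one sweep around the circle. Section 4 contains the main results, Theorem 4.4 for explicit and Theorem 4.7 for implicit equations.

### Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbb T$, $\hat{\mathbb C}$ | unit circle, Riemann sphere |
| $\lambda^\#$ | $1/\bar\lambda$, with $0^\#=\infty$ |
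| $G^\sim(z)$ | $G(z^\#)^*$, also for meromorphic germs |
| $\operatorname{ord}_\lambda f$ | order of $f$ at $\lambda$, negative at poles |
| $n_\pm(M)$ | number of positive or negative eigenvalues of $M=M^*$ |
| $e_l$ | $l$-th unit vector |
| $\sigma[j]$ | number of letters $+$ among the first $j$ letters of a word $\sigma\in\{+,-\}^q$ |

## 2. Mathematical Preliminaries

### 2.1. Palindromic Pencils

Let $M(t)$ be Hermitian and analytic for real $t$ near $0$. By Rellich's theorem, $M$ is analytically congruent to $\operatorname{diag}(\varepsilon_1t^{a_1},\dots,\varepsilon_rt^{a_r},0)$ with $\varepsilon_i=\pm1$ and $a_i\ge0$. We call the pairs $(a_i,\varepsilon_i)$ the *branches* of $M$. They are invariant under analytic congruence, and the $a_i$ are the exponents of the local Smith form [12].

A pencil is palindromic if it has the form $\mathcal P(z)=z\mathcal A^*-\mathcal A$. We use the block names of [1].

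**Theorem 2.1 (PKCF [8, 14]).** *Every palindromic pencil is congruent to a direct sum, unique up to order, of blocks of the following types.*

- *P1: one Jordan block at $\lambda\notin\mathbb T$ and one of the same size at $\lambda^\#$.*
- *P2–P4: one Jordan block at $\lambda\in\mathbb T$. For each eigenvalue and size there are two such blocks up to congruence, and they are negatives of each other.*
- *P5: a singular block of size $2\eta+1$ with left and right minimal index $\eta$.*

The matrix
$$\mathcal H(\omega):=-\mathrm i\,\mathrm e^{-\mathrm i\omega/2}\,\mathcal P(\mathrm e^{\mathrm i\omega})$$
is Hermitian and satisfies $\mathcal H(\omega+2\pi)=-\mathcal H(\omega)$. For $\theta\in[0,2\pi)$, each block of size $a$ at $\mathrm e^{\mathrm i\theta}$ contributes exactly one branch $(a,\varepsilon)$ with positive exponent to $\mathcal H(\theta+t)$. We take $\varepsilon$ as its sign characteristic. Thus the Jordan blocks, these signs and the minimal indices determine the PKCF.

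### 2.2. Feedback Equivalence

We assume throughout that the system is R-controllable and I-controllable. This means that $G(\lambda)$ has rank $n$ for all $\lambda\in\mathbb C$, and that $[\,E\ \ AS_\infty\ \ B\,]$ has rank $n$ for a basis matrix $S_\infty$ of $\ker E$. The feedback equivalence form [1, Sections 2.2 and 2.4], followed by constant column operations, gives invertible $W,T$ over $\mathbb K$ with
$$WG(z)T=\operatorname{diag}\big([\,zI_{n-d}-A_s\ \ {-B_s}\,],\,-I_d\big),\qquad d=n-\operatorname{rk}E,\tag{1}$$
where $(A_s,B_s)$ is controllable. This transformation acts on $\mathcal P_\Pi$ by congruence and replaces $\Pi$ by $T^*\Pi T$.

Until Section 4.2 we take $E=I_n$. Let $0\le\kappa_1\le\dots\le\kappa_m$ be the controllability indices, whose sum is $n$. By the Brunovský form [4], $\ker G$ has a minimal basis
$$N(z)=T_0\operatorname{diag}\big((1,z,\dots,z^{\kappa_i})^T\big)_{i=1}^m$$
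with constant invertible $T_0$ over $\mathbb K$.

### 2.3. The Popov Function in Polynomial Form

Put $H=N^\sim\Pi N$. Then $H=\Theta^\sim\Phi\Theta$, where the nonsingular matrix $\Theta$ consists of the last $m$ rows of $N$. As $\Pi$ varies, $H$ runs through all of
$$\mathcal L_\kappa:=\{H=H^\sim:\ h_{ij}\in\operatorname{span}_{\mathbb K}(z^{-\kappa_i},\dots,z^{\kappa_j})\}.$$
Set
$$\Lambda_\lambda=I_m\ \ (\lambda\in\mathbb C),\qquad \Lambda_\infty=\operatorname{diag}(z^{-\kappa_i}),\qquad H_\lambda=\Lambda_{\lambda^\#}^\sim H\Lambda_\lambda .$$
A rational $H=H^\sim$ over $\mathbb K$ lies in $\mathcal L_\kappa$ if and only if $H_\lambda$ is analytic at $\lambda$ for every $\lambda\in\hat{\mathbb C}$.

Let $H\in\mathcal L_\kappa$ have normal rank $q$ and put $p=m-q$. Its *exponents* at $\lambda$ are the $q$ local Smith exponents of $H_\lambda$. Its *branches* at $\mathrm e^{\mathrm i\theta}$ are those of $H(\mathrm e^{\mathrm i(\theta+t)})$. Its *kernel indices* $\eta_1\le\dots\le\eta_p$ are the minimal indices of $N\ker H$. By Forney's criterion [7], they are characterized by the existence of a polynomial basis matrix $Z$ of $\ker H$ such that
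$$\begin{gathered}Z\text{ has full column rank at every }\lambda\in\mathbb C,\\ \Lambda_\infty^{-1}Z\operatorname{diag}(z^{-\eta_i})\text{ is analytic and has full column rank at }\infty.\end{gathered}\tag{2}$$

**Lemma 2.2.** *For $\mathcal P=\mathcal P_\Pi$ the following hold.*

*(a) $\mathcal H(\omega)$ is locally analytically congruent to $\operatorname{diag}\big(I_n,-I_n,2\sin(\omega/2)H(\mathrm e^{\mathrm i\omega})\big)$.*

*(b) At $\lambda\notin\mathbb T$, the sizes of the Jordan blocks of $\mathcal P$ are the positive exponents of $H$.*

*(c) The right minimal indices of $\mathcal P$ are the kernel indices of $H$.*

*Proof.* Let $C$ be a polynomial right inverse of $G$. Then $[\,C\ N\,]$ is unimodular, and
$$V=\begin{bmatrix}I_n&C^\sim\Pi C&(1-z^{-1})C^\sim\Pi N\\0&C&N\end{bmatrix}
\quad\text{satisfies}\quad
V^\sim\mathcal PV=\begin{bmatrix}0&I_n&0\\-zI_n&0&0\\0&0&(z-1)H\end{bmatrix}.\tag{3}$$
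This polynomial version of the congruence in [1, Section 5] proves (a), and (b) for $\lambda\ne0,\infty$.

The pencil $\tilde G=-zG^\sim$ has full column rank at every finite point, and so does its leading coefficient. Near $0$, let $C'$ be an analytic left inverse of $\tilde G$. The matrix $N'=(N\Lambda_\infty)^\sim$ is analytic, has full row rank at $0$, and satisfies $N'\tilde G=0$. Multiplying $\mathcal P$ by $\operatorname{diag}\big(I,\left[\begin{smallmatrix}C'\\N'\end{smallmatrix}\right]\big)$ from the left and by $\operatorname{diag}(I,[\,C\ N\,])$ from the right gives
$$\begin{bmatrix}0&I_n&0\\I_n&*&*\\0&*&(z-1)H_0\end{bmatrix}.\tag{4}$$
This proves (b) at $0$, and by symmetry at $\infty$.

The kernel vectors of $\mathcal P$ are the pairs $(\mu,w)$ with $w\in N\ker H$, where $\mu$ is the unique solution of $\tilde G\mu=(1-z)\Pi w$. If $w$ is polynomial, the rank properties of $\tilde G$ show that $\mu$ is polynomial with $\deg\mu\le\deg w$. This proves (c). ∎

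## 3. Sign Variation of Palindromic Pencils

In this section $\mathcal P$ is any palindromic pencil of size $2n+m$. Its blocks of type P5 have minimal indices $\eta_1\le\dots\le\eta_p$, and $q=m-p$.

**Definition 3.1.** The pencil $\mathcal P$ is *admissible* if

- (A1) $\operatorname{rk}\mathcal P(\lambda)\ge2n$ for all $\lambda\in\mathbb C$;
- (A2) $n_\pm(\mathcal H(\omega))\ge n$ for all $\omega$, and $n_\pm(\mathcal H(0))=n$;
- (A3) in case $\mathbb K=\mathbb R$, it is congruent to the pencil with conjugated coefficients.

It has a *nonnegative arc* if $n_-(\mathcal H(\omega))=n$ on a nonempty open subinterval of $(0,2\pi)$.

By Lemma 2.2, $\mathcal P_\Pi$ is admissible. It has a nonnegative arc exactly when $\Phi\succeq0$ on some arc.

An admissible pencil has normal rank $2n+q$. We define its *reduced data* as follows.

- At $\lambda\notin\mathbb T$, delete $2n$ zeros from the local Smith exponents.
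- At $\mathrm e^{\mathrm i\theta}$, $\theta\in[0,2\pi)$, delete $n$ branches $(0,+)$ and $n$ branches $(0,-)$ of $\mathcal H(\theta+t)$.
- At $\theta=0$, also lower each remaining exponent by one.

This leaves exponents $0\le a_1(\lambda)\le\dots\le a_q(\lambda)$ at every point, with signs on $\mathbb T$. Together with the $\eta_i$, they determine the PKCF. For $\mathcal P_\Pi$ they are the exponents and branches of $H$. From now on, branches of $\mathcal P$ are the reduced ones. Counting block sizes gives
$$\sum_{\lambda\in\hat{\mathbb C}}\sum_{j=1}^q a_j(\lambda)+2\sum_{i=1}^p\eta_i=2n.\tag{5}$$

A branch $(a,\varepsilon)$ has *incoming sign* $(-1)^a\varepsilon$ and *outgoing sign* $\varepsilon$. The *nodes* $\lambda_1,\dots,\lambda_s$ are the unimodular eigenvalues together with $\pm1$, in counterclockwise order.

The number of positive outgoing signs at a node equals the number of positive incoming signs at the next node. Indeed, both equal $n_+(\mathcal H(\omega))-n$ on the arc between them, where $\omega\in(0,2\pi)$. For the arc ending at $1$ this uses $\mathcal H(2\pi+t)=-\mathcal H(t)$.

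Conjugating the coefficients of $\mathcal P$ replaces $\mathcal H(\omega)$ by $\overline{\mathcal H(2\pi-\omega)}=-\overline{\mathcal H(-\omega)}$. Hence for $\mathbb K=\mathbb R$ the data at $\bar\lambda$ are those at $\lambda$, with incoming and outgoing signs exchanged.

**Definition 3.2.** Let $0\le j\le q$. A *$j$-selection* at a node is a set $I$ of $j$ branches whose exponents are $a_1,\dots,a_j$. Let $\operatorname{in}(I)$ and $\operatorname{out}(I)$ count its positive incoming and outgoing signs. Put
$$\Delta_j=\sum_{\lambda\in\hat{\mathbb C}}\big(a_1(\lambda)+\dots+a_j(\lambda)\big),\qquad 
\tau_j=\min\sum_{r=1}^s\big|\operatorname{out}(I_r)-\operatorname{in}(I_{r+1})\big|,$$
where $I_r$ runs over the $j$-selections at $\lambda_r$ and $I_{s+1}=I_1$.

Note that $\tau_0=\tau_q=0$. Two $j$-selections at a node differ only in branches of exponent $a_j$. Therefore $\operatorname{in}(I)$ ranges over an integer interval $[\alpha_j,\beta_j]$, and
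$$\operatorname{out}(I)=\varphi_j(\operatorname{in}(I)),\qquad \varphi_j(u)=(-1)^{a_j}u+\text{const}.$$

An *ordering* at a node lists its branches with nondecreasing exponents. It has an incoming and an outgoing word of signs. We next show that one family of orderings attains all the minima $\tau_j$ at once.

Let $\zeta$ be a point of a nonnegative arc that is not a node, and number the nodes starting from $\zeta$. The *sweep* starts with $y_j=j$ and $c_j=0$. At each node in turn it performs
$$u_j:=\operatorname{median}(\alpha_j,y_j,\beta_j),\qquad c_j\leftarrow c_j+|u_j-y_j|,\qquad y_j\leftarrow\varphi_j(u_j).$$
The median step is the play operator of hysteresis theory [9].

**Lemma 3.3.** *Let $\mathcal P$ be admissible with a nonnegative arc.*

*(a) At each node there is an ordering whose incoming word $\sigma$ satisfies $\sigma[j]=u_j$ for all $j$.*

*(b) After $r$ nodes, for every integer $x$,*
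$$\min_{I_1,\dots,I_r}\Big(|j-\operatorname{in}(I_1)|+\sum_{i<r}|\operatorname{out}(I_i)-\operatorname{in}(I_{i+1})|+|\operatorname{out}(I_r)-x|\Big)=c_j+|x-y_j|.$$
*In particular, the final value of $c_j$ is $\tau_j$.*

*Proof.* (a) The sequence $(\alpha_j)$ belongs to the ordering that lists negative incoming signs first within each group of equal exponents. The sequence $(\beta_j)$ belongs to the opposite choice. By induction, $(y_j)$ also consists of the counts of a word. All three sequences thus have increments in $\{0,1\}$.

The median is monotone and commutes with adding a constant, so $(u_j)$ has such increments too. At the end of each group, $\alpha_j=u_j=\beta_j$. Hence the word with counts $u_j$ comes from an ordering.

(b) For $r=0$ both sides are read as $|j-x|$. In the induction step we have to minimize $c_j+|u-y_j|+|\varphi_j(u)-x|$ over $u\in[\alpha_j,\beta_j]$, with the old values of $c_j$ and $y_j$. For such $u$,
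$$|u-y_j|=|u_j-y_j|+|u-u_j|=|u_j-y_j|+|\varphi_j(u)-\varphi_j(u_j)|.$$
By the triangle inequality, $u=u_j$ is optimal. Finally, all signs facing the arc of $\zeta$ are positive, so $\operatorname{in}(I_1)=\operatorname{out}(I_s)=j$. Taking $r=s$ and $x=j$ gives $\tau_j=c_j$. ∎

For real data we need a symmetric version. Choose $\zeta$ in the open upper semicircle. Sweep counterclockwise from $\zeta$ up to and including $-1$. Also sweep clockwise from $\zeta$ down to and including $1$, with incoming and outgoing signs exchanged. Let $c_j'$ be the sum of the two costs. At $\lambda=\pm1$, let $g_j(\lambda)=|\operatorname{in}(I)-\operatorname{out}(I)|$, where $I$ consists of the first $j$ branches of the ordering found there.

**Lemma 3.4.** *If $\mathbb K=\mathbb R$ and $\mathcal P$ is as in Lemma 3.3, then $\tau_j\ge2c_j'+g_j(1)+g_j(-1)$.*

*Proof.* Split the cyclic sum defining $\tau_j$ at $\zeta$ and $\bar\zeta$. Let $c_j,y_j$ be the values of the sweep just before $-1$, and let $I$ be the selection used at $-1$. By symmetry of the data, both $\operatorname{in}(I)$ and $\operatorname{out}(I)$ lie in $[\alpha_j,\beta_j]$. By Lemma 3.3(b) and symmetry, the part of the sum passing through $-1$ is at least
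$$2c_j+|\operatorname{in}(I)-y_j|+|\operatorname{out}(I)-y_j|=2\big(c_j+|u_j-y_j|\big)+|\operatorname{in}(I)-u_j|+|\operatorname{out}(I)-u_j|.$$
Since $|\operatorname{in}(I)-u_j|=|\operatorname{out}(I)-\varphi_j(u_j)|$, the last two terms add up to at least $|\varphi_j(u_j)-u_j|=g_j(-1)$. The same argument applies at $1$. ∎

The next lemma explains why selections occur in the assignment problem.

**Lemma 3.5.** *Let $M(t)$ have the branches $(a_i,\varepsilon_i)$ with $a_1\le\dots\le a_q$. Let $X(t)$ be analytic with $j$ columns, and suppose that $F=X^*MX$ satisfies $\det F\not\equiv0$. Denote by $\pi^-$ and $\pi^+$ the values of $n_+(F(t))$ for small negative and positive $t$. Then there is a $j$-selection $I$ with*
$$\operatorname{ord}_0\det F\ge a_1+\dots+a_j+|\pi^--\operatorname{in}(I)|+|\pi^+-\operatorname{out}(I)|.$$

*Proof.* We may assume $j\ge1$ and $M=\operatorname{diag}(\varepsilon_it^{a_i})$. By the Cauchy–Binet formula, $\det F$ vanishes to order at least $a_1+\dots+a_j$, and the coefficient of this power is
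$$\chi=\sum_{I\text{ a }j\text{-selection}}\Big(\prod_{i\in I}\varepsilon_i\Big)|\det X_I(0)|^2 .$$
Here $X_I$ consists of the rows indexed by $I$.

Suppose first that $\chi\ne0$. Let $h$ be the number of exponents smaller than $a_j$. The first $h$ rows of $X(0)$ are independent, so analytic column operations bring the first $h$ rows of $X$ to $[\,I_h\ 0\,]$. Let $\Xi$ be the submatrix of $X(0)$ in the rows of exponent $a_j$ and the last $j-h$ columns. Let $\Sigma$ be the diagonal matrix of the signs of these rows. With $S=\operatorname{diag}(|t|^{-a_i/2})_{i\le j}$ we get
$$SFS\to\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_h,\Xi^*\Sigma\Xi)\qquad(t\downarrow0).$$
For $t\uparrow0$ the same holds with the incoming signs. The limit is nonsingular because $\chi\ne0$. Since $n_\pm(\Xi^*\Sigma\Xi)\le n_\pm(\Sigma)$, the inertia of $\Xi^*\Sigma\Xi$ is that of $j-h$ diagonal entries of $\Sigma$. These entries and the first $h$ branches form a selection $I$ with $\pi^-=\operatorname{in}(I)$ and $\pi^+=\operatorname{out}(I)$.

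In general, choose a small $\rho>0$ such that the holomorphic extension of $\det F$ has no zero in $0<|t|\le\rho$. The coefficient $\chi$ is a nonzero polynomial in the real and imaginary parts of $X(0)$. So we can achieve $\chi\neq0$ by an arbitrarily small constant perturbation of $X$. This preserves the inertia at $\pm\rho$ and, by Rouché's theorem, the number of zeros in $|t|<\rho$.

Let $I$ be the selection of the perturbed matrix. Its determinant has $a_1+\dots+a_j$ zeros at $0$. It also has at least $|\pi^--\operatorname{in}(I)|$ zeros in $(-\rho,0)$ and at least $|\pi^+-\operatorname{out}(I)|$ zeros in $(0,\rho)$. Adding these numbers proves the claim. ∎

**Example 3.6.** Let $\mathbb K=\mathbb C$, $n=4$, $m=2$ and $0<\theta_1<\dots<\theta_5<\pi$. Let $\mathcal P$ consist of

- two blocks of size one at $1$, both with sign $+$;
- blocks of size one at $\mathrm e^{\mathrm i\theta_1}$ and $\mathrm e^{\mathrm i\theta_5}$, with signs $-$ and $+$;
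- blocks of size two at $\mathrm e^{\mathrm i\theta_2},\mathrm e^{\mathrm i\theta_3},\mathrm e^{\mathrm i\theta_4}$, with signs $\varepsilon_2,\varepsilon_3,\varepsilon_4$.

This pencil is admissible, has a nonnegative arc, and has $\Delta_1=0$. At the five points $\mathrm e^{\mathrm i\theta_r}$, the branch of exponent zero has the signs $+,-\varepsilon_2,-\varepsilon_3,-\varepsilon_4,+$. Hence $\tau_1=2$ for $(\varepsilon_2,\varepsilon_3,\varepsilon_4)=(+,+,-)$, whereas $\tau_1=4$ for $(+,-,+)$.

## 4. Assignment by the Weights

### 4.1. Explicit Difference Equations

Let $\mathcal P$ be admissible. A *placement* of its minimal indices is a sequence $1\le b_1<\dots<b_p\le m$ with $\kappa_{b_i}\le\eta_i$. One exists if and only if $\kappa_i\le\eta_i$ for $i=1,\dots,p$. In that case the *rightmost placement* is given by
$$b_{p+1}:=m+1,\qquad b_i=\max\{l<b_{i+1}:\kappa_l\le\eta_i\},\quad i=p,\dots,1.$$
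For any placement put $\nu(l)=\#\{i\le p:b_i\le l\}$ and consider the inequalities
$$\Delta_{l-\nu(l)}+\tau_{l-\nu(l)}+2\sum_{i=1}^{\nu(l)}\eta_i\ \le\ 2\sum_{i=1}^l\kappa_i,\qquad l=1,\dots,m.\tag{6}$$
By (5), equality always holds for $l=m$.

**Lemma 4.1.** *If (6) holds for some placement, then it holds for the rightmost one.*

*Proof.* Take the largest $i$ at which the given placement differs from the rightmost one, and put $l=b_i$. Then $l+1<b_{i+1}$ and $\kappa_{l+1}\le\eta_i$, so $b_i$ may be increased by one. This changes only the $l$-th inequality. Its new form follows from the $(l+1)$-st by subtracting $2\eta_i$ on the left and $2\kappa_{l+1}$ on the right. Repeating this step leads to the rightmost placement. ∎

**Proposition 4.2.** *If $\mathcal P_\Pi$ has a nonnegative arc, then (6) holds for some placement.*

*Proof.* Let $H^{[l]}$ be the leading $l\times l$ block of $H$. If a rational vector $v$ satisfies $v^\sim Hv=0$, then $Hv$ vanishes on the nonnegative arc and hence identically. Thus
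$$\ker H^{[l]}=\ker H\cap\mathbb C(z)^l,$$
where $\mathbb C(z)^l$ is embedded in the first $l$ coordinates. Let $\nu(l)$ be the dimension of this space, and let $b_1<\dots<b_p$ be the indices at which $\nu$ increases.

By (2), the entry $(l,i)$ of $Z$ vanishes whenever $\kappa_l>\eta_i$. So the first $i$ columns of $Z$ are supported in the rows $l$ with $\kappa_l\le\eta_i$. This gives $\kappa_{b_i}\le\eta_i$, and $(b_i)$ is a placement.

Fix $l$ and put $j=l-\nu(l)$. In the rest of the proof, $\Lambda_\lambda$ is truncated to size $l$. Take a basis $Z'$ of $\ker H^{[l]}$ satisfying (2), with indices $\eta_i'$. By minimality of the $\eta_i$,
$$\sum_i\eta_i'\ge\eta_1+\dots+\eta_{\nu(l)}.\tag{7}$$
Complete $Z'$ to a unimodular matrix $[\,Y\ Z'\,]$ and set $Y_\lambda=Y$ for $\lambda\in\mathbb C$. Choose a rational $Y_\infty$ such that $[\,Y_\infty\ \ \Lambda_\infty^{-1}Z'\operatorname{diag}(z^{-\eta_i'})\,]$ is analytic and invertible at $\infty$. Define
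$$f_\lambda=\det\big(Y_{\lambda^\#}^\sim H^{[l]}_\lambda Y_\lambda\big).$$
For $\lambda\neq0,\infty$, this is the nonzero rational function $f=\det(Y^\sim H^{[l]}Y)$.

Write $\Lambda_\infty Y_\infty=YC_1+Z'C_2$. Comparing determinants gives $\operatorname{ord}_\infty\det C_1=\sum_{i\le l}\kappa_i-\sum_i\eta_i'$. Moreover $f_\infty=f\det C_1$ and $f_0=(\det C_1)^\sim f$. The orders of $f$ sum to zero, so
$$\sum_{\lambda\in\hat{\mathbb C}}\operatorname{ord}_\lambda f_\lambda=2\sum_{i\le l}\kappa_i-2\sum_i\eta_i'.\tag{8}$$

We bound the left side from below. Off $\mathbb T$, the Cauchy–Binet formula gives $\operatorname{ord}_\lambda f_\lambda\ge a_1(\lambda)+\dots+a_j(\lambda)$. At the node $\lambda_r$, Lemma 3.5 gives a selection $I_r$ and numbers $\pi_r^\pm$. Between $\lambda_r$ and $\lambda_{r+1}$, the function $f$ has at least $|\pi_r^+-\pi_{r+1}^-|$ zeros. The left side of (8) is therefore at least
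$$\Delta_j+\sum_r\Big(|\operatorname{out}(I_r)-\pi_r^+|+|\pi_r^+-\pi_{r+1}^-|+|\pi_{r+1}^--\operatorname{in}(I_{r+1})|\Big)\ge\Delta_j+\tau_j .$$
Together with (7), this is (6). ∎

**Proposition 4.3.** *Let $\mathcal P$ be admissible with a nonnegative arc. If (6) holds for some placement, then $\mathcal P$ is assignable.*

*Proof.* We construct $H=U^\sim DU\in\mathcal L_\kappa$ with diagonal $D$ and unit upper triangular $U$. The matrix $D$ carries the required data together with auxiliary zeros and poles, which $U$ cancels.

*Step 1: signs and orders.* We define integers $o_j(\lambda)$ for $j=1,\dots,q$, and a piecewise constant word of signs along $\mathbb T$. Unless stated otherwise, $o_j(\lambda)=a_j(\lambda)$.

Let $\sigma,\sigma'$ be words with $\sigma[q]=\sigma'[q]$. Then $\sigma$ can be turned into $\sigma'$ by exchanges of adjacent opposite letters, using the places $(j,j+1)$ exactly $|\sigma[j]-\sigma'[j]|$ times. Indeed, a maximal run of indices with $\sigma[j]>\sigma'[j]$ starts at a letter $+$ of $\sigma$ and is followed by a letter $-$. It thus contains some $j$ with $(\sigma_j,\sigma_{j+1})=(+,-)$, and exchanging these letters lowers only $\sigma[j]$. The opposite inequality is treated in the same way.

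For $\mathbb K=\mathbb C$, take the orderings of Lemma 3.3. On each arc, pass by such exchanges from the outgoing word of one node to the incoming word of the next. Perform each exchange at a separate *exchange point* of the arc, and set $o_j=1$, $o_{j+1}=-1$ there. The places $(j,j+1)$ are used $\tau_j$ times in total.

For $\mathbb K=\mathbb R$, do the same on the upper semicircle with the orderings of Lemma 3.4. At $\lambda=\pm1$ we modify the word $\sigma$ facing this semicircle. By symmetry of the data, each group of branches with an odd exponent $a$ has equally many letters $+$ and $-$. Split its places into consecutive pairs. For $j$ in such a group, $g_j(\lambda)$ is the absolute excess of $+$ over $-$ in the group up to place $j$. For all other $j$ it is zero. Thus $g_j(\lambda)$ is odd exactly at the first place of a pair.

Replace each pair by $(+,-)$ or $(-,+)$, according to whether the excess at its first place is positive or negative. The resulting word $\tilde\sigma$ satisfies $|\sigma[j]-\tilde\sigma[j]|=\lfloor g_j(\lambda)/2\rfloor$. Pass from $\sigma$ to $\tilde\sigma$ by further exchange points near $\lambda$, and set
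$$(o_j(\lambda),o_{j+1}(\lambda))=(a+1,a-1)\quad\text{for each pair }(j,j+1).$$
All orders at $\pm1$ are now even. Extend the words and orders to the lower semicircle by conjugation. Then $\sum_\lambda(o_1+\dots+o_j)=\Delta_j+2c_j'+g_j(1)+g_j(-1)$.

In both cases, the $j$-th letter changes exactly at the points of $\mathbb T$ where $o_j$ is odd, and $o_j(\lambda)=o_j(\lambda^\#)$. Hence $\gamma_j:=\frac12\sum_\lambda o_j(\lambda)$ is an integer. By Lemmas 3.3 and 3.4,
$$2(\gamma_1+\dots+\gamma_j)\le\Delta_j+\tau_j,\quad\text{with equality for }j=q.\tag{9}$$

*Step 2: adjusting the degrees.* Let $l_1<\dots<l_q$ be the indices different from $b_1,\dots,b_p$, and call them *pivots*. Relabel $o_j$, $\gamma_j$ and the letters by $l_j$ instead of $j$, and put $\gamma_{b_i}=\eta_i$. By (6) and (9), the numbers
$$\rho_l=\sum_{i\le l}(\kappa_i-\gamma_i)$$
are nonnegative, and $\rho_0=\rho_m=0$.

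For each integer $h\ge1$, split $\{l:\rho_l\ge h\}$ into maximal intervals $\{l,\dots,l'-1\}$. Call each resulting pair $(l,l')$ a *transfer*, counted with multiplicity. The number of transfers starting at $l$ minus the number ending at $l$ is $\kappa_l-\gamma_l$. Every transfer starts at a pivot, because $\rho_{b_i}\le\rho_{b_i-1}$. So exactly $\eta_i-\kappa_{b_i}$ transfers end at $b_i$.

For each transfer $(l,l')$ choose a separate point $\xi\in(0,1)$ that is not an eigenvalue of $\mathcal P$. At $\xi$ and $1/\xi$ set $o_l=1$, and set $o_{l'}=-1$ if $l'$ is a pivot. Now $\sum_\lambda o_l(\lambda)=2\kappa_l$ for every pivot $l$.

*Step 3: the diagonal factor.* For each pivot $l$ there is a rational function $d_l$ with order $o_l(\lambda)$ at $\lambda\neq0,\infty$ and order $o_l(0)-\kappa_l$ at $0$ and $\infty$, since these orders sum to zero. The quotient $d_l^\sim/d_l$ is a unimodular constant. We can therefore normalize $d_l$ so that $d_l^\sim=d_l$ and $d_l(\zeta)>0$. The signs of the $d_l$ along $\mathbb T$ are then the words of Step 1.

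For $\mathbb K=\mathbb R$, symmetry of the orders gives $\overline{d_l(\bar z)}=\pm d_l(z)$. Positivity at both $\zeta$ and $\bar\zeta$ shows that $d_l$ is real.

Put $d_{b_i}=0$ and $D=\operatorname{diag}(d_1,\dots,d_m)$. The pivot entries of $\Lambda_{\lambda^\#}^\sim D\Lambda_\lambda$ have the orders $o_l(\lambda)$ at every $\lambda\in\hat{\mathbb C}$.

*Step 4: local corrections.* We choose unit upper triangular meromorphic germs $U_\lambda$ such that
$$M_\lambda:=\Lambda_{\lambda^\#}^\sim U_{\lambda^\#}^\sim DU_\lambda\Lambda_\lambda$$
is analytic at $\lambda$ and has the reduced data of $\mathcal P$ there. Outside the following three cases, $U_\lambda=I$ does this. Suppose that $U_\lambda$ and $U_{\lambda^\#}$ have entries $u$ and $v$ in position $(l,l')$. Then the corresponding block of $M_\lambda$ is
$$\begin{bmatrix}d_l&d_lu\\v^\sim d_l&v^\sim d_lu+d_{l'}\end{bmatrix}.\tag{10}$$
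In each case we make its lower right entry zero.

(i) At an exchange point of the pivots $l<l'$, the function $-d_{l'}/d_l$ has a double pole and is positive on $\mathbb T$ nearby. Take $u=v=\sqrt{-d_{l'}/d_l}$. Then $u^\sim=u$, and (10) is analytic and invertible. For $\mathbb K=\mathbb R$, use conjugate germs at conjugate points.

(ii) For a pair at $\pm1$, which occurs only if $\mathbb K=\mathbb R$, take $u=v=\mathrm i\sqrt{-d_{l'}/d_l}$. The root is real and odd in the angle $t$, so $u(\bar z)=\overline{u(z)}$. The block (10) is $t^a$ times an analytic Hermitian matrix that is invertible and indefinite at $t=0$. Its branches are $(a,+)$ and $(a,-)$, as required.

(iii) For a transfer with point $\xi$, take $u=1/(z-\xi)$ at $\xi$ and $v=(-d_{l'}/(d_lu))^\sim$ at $1/\xi$. If $l'$ is a pivot, (10) is analytic and invertible at $\xi$. Otherwise $v=0$, the second row of (10) vanishes, and the first row is analytic and nonzero at $\xi$. In both cases all exponents are zero. The same follows at $1/\xi$ by symmetry.

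*Step 5: patching.* We use the partial fraction argument that underlies the splitting of vector bundles on the sphere. Define the entries $u_{ij}$, $i<j$, of a unit upper triangular $U$ by induction on $j-i$. We have
$$(U_\lambda^{-1}U)_{ij}=u_{ij}+\sum_{i<h\le j}(U_\lambda^{-1})_{ih}u_{hj}.$$
For each of the finitely many $\lambda$ with $U_\lambda\ne I$, take the principal part of the last sum at $\lambda$. Let $-u_{ij}$ be the sum of these principal parts. Then $U$ is rational over $\mathbb K$, and
$$X_\lambda:=\Lambda_\lambda^{-1}U_\lambda^{-1}U\Lambda_\lambda$$
is analytic and invertible at $\lambda$ for every $\lambda\in\mathbb C$. This also holds at $\infty$, because $U_\infty=I$, the $u_{ij}$ are strictly proper, and $\kappa_i\le\kappa_j$ for $i<j$.

The matrix $H=U^\sim DU$ satisfies $H_\lambda=X_{\lambda^\#}^\sim M_\lambda X_\lambda$. It therefore lies in $\mathcal L_\kappa$ and has the required exponents and branches.

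*Step 6: the kernel.* Let $f_i$ be the product of the factors $z-\xi$ over all transfers ending at $b_i$. Its degree is $\eta_i-\kappa_{b_i}$. The vectors $Z_i=f_iU^{-1}e_{b_i}$ span $\ker H$.

At finite $\lambda$ we have $X_\lambda Z_i=f_iU_\lambda^{-1}e_{b_i}$. This vector is analytic at $\lambda$. Its value is a nonzero multiple of $e_{b_i}$, except at the point $\xi$ of a transfer $(l,b_i)$, where it is a nonzero multiple of $e_l$. So the $Z_i$ are polynomial and pointwise independent. At $\infty$,
$$X_\infty\Lambda_\infty^{-1}Z_iz^{-\eta_i}=f_iz^{\kappa_{b_i}-\eta_i}e_{b_i}\to e_{b_i}.$$
Thus (2) holds, and $H$ has the kernel indices $\eta_i$.

Choose $\Pi$ with $N^\sim\Pi N=H$. By Lemma 2.2, $\mathcal P_\Pi$ and $\mathcal P$ have the same PKCF. ∎

**Theorem 4.4.** *Let $E=I_n$ and let $(A,B)$ be controllable over $\mathbb K\in\{\mathbb R,\mathbb C\}$, with controllability indices $\kappa_1\le\dots\le\kappa_m$. Let $\mathcal P$ be a palindromic pencil of size $2n+m$ with a nonnegative arc and right minimal indices $\eta_1\le\dots\le\eta_p$. Then the following are equivalent.*

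*(a) $\mathcal P$ is assignable.*

*(b) $\mathcal P$ is admissible, $\kappa_i\le\eta_i$ for $i=1,\dots,p$, and (6) holds for the rightmost placement.*

*For regular $\mathcal P$, the inequalities reduce to $\Delta_j+\tau_j\le2(\kappa_1+\dots+\kappa_j)$ for $j=1,\dots,m-1$.*

*Proof.* Statement (a) implies (b) by Lemma 2.2, Proposition 4.2 and Lemma 4.1. The converse is Proposition 4.3. ∎

**Example 4.5 (Example 3.6 revisited).** The pencils with signs $(+,+,-)$ and $(+,-,+)$ are strictly equivalent. They also have the same inertia away from their eigenvalues, and the same number of blocks of each size and sign. Yet for $\kappa=(1,3)$ only the first is assignable, while for $\kappa=(2,2)$ both are.

For the first pencil and $\kappa=(1,3)$, the construction uses one exchange point in $(\theta_1,\theta_2)$, one in $(\theta_3,\theta_4)$, and no transfer. These two points are the zeros of $h_{11}=d_1$.

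**Remark 4.6.** (a) If $\Phi\succeq0$ on all of $\mathbb T$, then every $\tau_j$ vanishes and (6) is a sign-free condition of the kind known from completion theory. The contribution of Theorem 4.4 concerns Popov functions whose inertia changes.

(b) Arcs on which $\Phi\preceq0$ are covered as well, since $\mathcal P_{-\Pi}$ is congruent to $-\mathcal P_\Pi$.

(c) The arc hypothesis cannot simply be omitted. For $\kappa=(1,3)$ take $H=\left[\begin{smallmatrix}0&f\\f^\sim&0\end{smallmatrix}\right]$ with $f=z^{-1}(z+1)^4$. Then $H\in\mathcal L_\kappa$, but $\Delta_1=4>2\kappa_1$.

### 4.2. Implicit Difference Equations

We return to (1) with arbitrary $d$. A *$d$-shortening* of a palindromic pencil is obtained by choosing $d$ distinct blocks of its PKCF, each of type P1 at $\{0,\infty\}$ or of type P5 with positive minimal index. The Jordan size or minimal index of each chosen block is lowered by one, and a P1 block of Jordan size one disappears.

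A $d$-shortening lowers the size of the pencil by $2d$ and both $n_\pm(\mathcal H(\omega))$ by $d$. In particular, it preserves nonnegative arcs.

**Theorem 4.7.** *Let $(E,A,B)$ be R- and I-controllable, with $d$ and $(A_s,B_s)$ as in (1). Let $\mathcal P$ be a palindromic pencil of size $2n+m$.*

*(a) $\mathcal P$ is assignable for $(E,A,B)$ if and only if some $d$-shortening of it is assignable for $(I_{n-d},A_s,B_s)$. If $\mathcal P$ has a nonnegative arc, the latter is decided by Theorem 4.4.*

*(b) If $\mathcal P$ is regular and has a nonnegative arc, it suffices to test the shortening of its $d$ smallest P1 blocks at $\{0,\infty\}$.*

*Proof.* (a) Partition the variables in (1) as $(w,y)$ with $y\in\mathbb K^d$, and partition $\Pi=[\Pi_{ij}]$ accordingly. Let $N$ and $H$ belong to the explicit system with weight $\Pi_{11}$. Identity (3) also applies to the implicit system, with kernel basis $\left[\begin{smallmatrix}N\\0\end{smallmatrix}\right]$. So the two pencils have the same Jordan blocks and signs at all $\lambda\neq0,\infty$.

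At $0$, use the block $-I_d$ to clear the columns of $y$, and then reduce as in (4). Up to identity blocks, $\mathcal P_\Pi$ is locally equivalent to
$$\begin{bmatrix}H_0(z)&0\\\Gamma&zI_d\end{bmatrix},\qquad\Gamma=\Pi_{21}N(0).\tag{11}$$
Since $N(0)$ has full column rank, $\Gamma\in\mathbb K^{d\times m}$ can be prescribed independently of $H$.

Take $Z$ as in (2). By the local Smith form, there is an analytic $Y$ such that $[\,Z\ Y\,]$ is invertible at $0$ and
$$H_0Y=L\operatorname{diag}(z^{a_q},\dots,z^{a_1}).$$
Here $a_i=a_i(0)$, and $L$ is analytic with full column rank at $0$. All these matrices can be taken over $\mathbb K$.

These properties persist when a constant multiple of a column of $[\,Z\ Y\,]$ is added to a later column. A change of the coordinates $y$ multiplies $\Gamma$ from the left by an arbitrary invertible matrix. By Gaussian elimination we may therefore assume that $\Gamma[\,Z\ Y\,](0)$ has at most one nonzero entry in each row and column. Then (11) decouples, and each of the $d$ rows of this matrix falls under one of three cases.

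- The row is zero. It contributes a block $[z]$, that is, a new Jordan block of size one.
- The row meets a column of $Y$ with exponent $a\geq0$. The block $\left[\begin{smallmatrix}z^a&0\\1&z\end{smallmatrix}\right]$ raises this exponent to $a+1$.
- The row meets a column $Z_i$. The block $[\,1\ \ z\,]$ contributes no Jordan block.

It remains to find the minimal indices. A kernel vector $(\mu_1,\mu_2,w,y)$ of $\mathcal P_\Pi$ has $y=0$, $w=Nv$ with $Hv=0$, and $z\mu_2=(1-z)\Pi_{21}w$. As in Lemma 2.2(c), it is polynomial if and only if $v$ is polynomial and $\Gamma v(0)=0$. Its degree is then $\deg w$.

The corresponding vectors $w$ form a module with a column reduced basis. This basis consists of $zNZ_i$ for the columns met by a row, and $NZ_i$ for the others. So exactly the indices $\eta_i$ occurring in the third case increase by one.

The explicit pencil is therefore a $d$-shortening of $\mathcal P_\Pi$. Conversely, every choice of the $d$ affected blocks is realized by a suitable $\Gamma$.

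(b) Suppose there are $r\geq d$ Jordan blocks at $0$. Under any $d$-shortening, any $h$ of them lose at least $\max(0,h+d-r)$ in total size. Shortening the $d$ smallest blocks thus maximizes the sum of the $h$ largest sizes for every $h$. Hence this shortening is admissible if any is, and it minimizes every $\Delta_j$. The $\tau_j$ do not depend on the choice, so the claim follows from Theorem 4.4. ∎

## 5. Conclusions and Outlook

For controllable explicit systems, we have determined all PKCFs produced by weights whose Popov function is semidefinite on an arc. Beyond admissibility, the sign characteristics enter only through the numbers $\tau_j$, and the same inequalities govern real and complex weights. The sufficiency proof constructs a weight. For R- and I-controllable implicit systems, each algebraic constraint either creates or enlarges one block at $\{0,\infty\}$, or enlarges one singular block.

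Two cases are not covered. If the Popov function is indefinite almost everywhere on the circle, it has isotropic directions outside its kernel, and Remark 4.6(c) shows that a different criterion is needed. We have also not treated systems that lack R- or I-controllability.
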